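# NON-PARAMETRIC STATE-SPACE MODELS: IDENTIFIABILITY FROM FOUR POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The manuscript *Non-Parametric State-Space Models: Identifiability, Estimation and Forecasting* asserts that a latent process with sufficiently variable transitions is determined by noisy, distorted observations, up to a permutation and component-wise transformations. The known route to such a result differentiates the unknown map between two latent spaces at least twice. We give a short, self-contained proof that never differentiates this map. It evaluates a likelihood ratio at the four corners of a rectangle, and uses no Jacobian and no smoothness of the learned densities. The assertion needs a correction, because it is false as printed, even for linear emissions with Gaussian noise. We add one condition, that the two models have the same emission laws up to a homeomorphism of the latent space. This condition is necessary for the conclusion to hold with continuous transformations, so the proof covers every such instance. In particular, it covers invertible observations with arbitrary distortions, and noisy observations with a shared distortion and noise law.

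## 1 INTRODUCTION

A state-space model explains a time series $\mathbf x_t\in\mathbb R^m$ by a hidden process $\mathbf z_t\in\mathbb R^n$. The hidden coordinates can be interpreted only if the data determine them. The manuscript named above, cited below as [NPSSM], studies this question for the model

$$
\underbrace{z_{kt}=f_k(\mathbf z_{t-1},\epsilon_{kt})}_{\text{Transition}},\qquad
\underbrace{\mathbf x_t=g_1\big(g_2(\mathbf z_t)+\eta_t\big)}_{\text{Emission}}. \tag{1}
$$

Its Theorem 1 says that two such models with the same observed law have the same latent coordinates, up to their order and an invertible transformation of each. The proof imports the noise-free case from Yao et al. (2022), removes $\eta_t$ by a Fourier argument, and argues that $g_1$ makes no difference.

The imported result holds the difficulty. Its proof writes $\mathbf z_t=h(\hat{\mathbf z}_t)$ and applies the change-of-variables formula. It then differentiates twice in the present and once in the past, to obtain the zero pattern of the Jacobian of $h$. This requires more smoothness than [NPSSM] assumes, and more than the LeakyReLU networks in its experiments have.

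Our proof replaces that calculation with the following observation. A sum of functions of single coordinates has the same total on both diagonals of a coordinate rectangle. Log-likelihood ratios are such sums in both models. Suppose for illustration that they span the functions $z_k$ and $z_k^2$, and let $0,a,b,c$ be the images under $h$ of the corners, with $c$ opposite $0$. Then

$$
c_k=a_k+b_k,\qquad c_k^2=a_k^2+b_k^2,\qquad\text{so}\qquad a_kb_k=0. \tag{2}
$$

Hence different learned coordinates move disjoint sets of true coordinates. There are $n$ of each, so each learned coordinate moves exactly one. For general transitions, the conclusion of (2) still holds exactly on small rectangles.

The contributions are these:

- We prove the identifiability theorem, including the imported noise-free case, by this four-point argument. The only regularity required of $h$ is that it is a homeomorphism.
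- We show by two counterexamples that the literal statement in [NPSSM] is false. We therefore do not prove that statement. We prove it under one further condition, and show that this condition is necessary for identifiability up to continuous transformations.

## 2 PROBLEM FORMULATION

### 2.1 THE MODEL AND ITS IDENTIFIABILITY

Consider a true model and a learned model of the form (1), at times $t=0,\dots,N$ with $N\ge2$. Hats mark the learned model, and all maps are Borel. In each model, the measurement noises are i.i.d. and independent of the latent process. They may be zero. The *emission law* $K(z)$ is the law of $g_1(g_2(z)+\eta_t)$.

A bijection $h$ of $\mathbb R^n$ is *component-wise* if $h_{\pi(i)}(y)=T_i(y_i)$ for a permutation $\pi$ and bijections $T_i$ of $\mathbb R$. With measurement noise, $\mathbf z_t$ is generally not a function of $\mathbf x_t$, so the relation $\mathbf z_t=h(\hat{\mathbf z}_t)$ has to be understood in law.

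**Definition 1** (Equivalence). *The two models are equivalent through a Borel bijection $h$ if*

$$
(\mathbf z_t,\mathbf x_t)_{t\le N}\overset{d}{=}\big(h(\hat{\mathbf z}_t),\hat{\mathbf x}_t\big)_{t\le N}. \tag{3}
$$

In other words, the models can be realized together so that $\mathbf x_t=\hat{\mathbf x}_t$ and $\mathbf z_t=h(\hat{\mathbf z}_t)$ for all $t$. Identifiability means that (3) holds with a component-wise $h$.

**Theorem 1.** *Let the two models give the same law to $(\mathbf x_0,\dots,\mathbf x_N)$, and assume:*

1. *The maps $g_1,\hat g_1$ are invertible, and $g_2,\hat g_2$ are injective. The characteristic function $\varphi$ of $\eta_t$ is nonzero almost everywhere.*

2. *In each model, the process noises and the initial state are mutually independent.*

3. *The true log-density $\ell_k(s,u)=\log p(z_{kt}=s\mid\mathbf z_{t-1}=u)$ is finite and twice differentiable in $s$, and these two derivatives are differentiable in $u$. For each $z\in\mathbb R^n$, the $2n$ vector functions*
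$$
u\mapsto\nabla_u\partial_s\ell_k(z_k,u),\qquad u\mapsto\nabla_u\partial_s^2\ell_k(z_k,u),\qquad k=1,\dots,n,
$$
*are linearly independent.*

4. *For some homeomorphism $h$ of $\mathbb R^n$, we have $\hat K(\hat{\mathbf z}_t)=K(h(\hat{\mathbf z}_t))$ almost surely, for every $t$.*

*Then $h$ is component-wise, and the models are equivalent through $h$. Conversely, equivalence through a homeomorphism implies condition 4.*

Appendix A1.2 gives the proof. Conditions 1–3 are those of [NPSSM], except that almost-everywhere differentiability of the mixing functions is no longer required. Condition 4 allows $h$ to mix the coordinates arbitrarily. It holds in the two settings below.

**Corollary 1.** *Let the observed laws agree and let conditions 1–3 hold. Put $g=g_1\circ g_2$ and $\hat g=\hat g_1\circ\hat g_2$. Suppose that one of the following holds.*

- *(a) Invertible observations. There is no measurement noise, and $g,\hat g$ are homeomorphisms onto their images. The distortions $g_1,\hat g_1$ may differ arbitrarily.*
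- *(b) Shared distortion. The models have the same $g_1$ and the same measurement noise law, and $g_2,\hat g_2$ are homeomorphisms onto their images.*

*Suppose also that the two images are equal, or that both are closed. Then $h=g^{-1}\circ\hat g$ is component-wise, and the models are equivalent through $h$.*

Case (a) is the setting in which Definition 1 of [NPSSM] applies literally, since that definition presupposes invertible maps from $\mathbf x_t$ to both latent vectors. Case (b) is the setting of its Fourier argument, which uses one noise law and one image for both models. Injective LeakyReLU networks are homeomorphisms onto closed sets, so they are covered.

### 2.2 THE ADDED CONDITION CANNOT BE DROPPED

Condition 4 asks that the emission laws match, and that the matching be continuous. Neither requirement can be removed.

**Proposition 1** (Different distortions). *There are two models with the same observed law, both satisfying conditions 1–3, whose latent processes are not related in law by any Borel bijection of $\mathbb R^n$. Their emission maps are linear, their distortions are diagonal, and their measurement noises are standard Gaussian. Moreover, $g^{-1}\circ\hat g$ is not component-wise.*

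**Proposition 2** (Discontinuous mixing). *There are two models with the same observed law, distortion and noise law, both satisfying conditions 1–3, that are not equivalent through any component-wise map. Their mixing functions are bijective and differentiable almost everywhere.*

Both examples, given in Appendix A2, meet all the printed assumptions of [NPSSM]. The first one locates an error in the last paragraph of its proof. That paragraph discards $g_1^{-1}\circ\hat g_1$, although this map can change the size of the noise.

## 3 RELATED WORK

**Identifiability from Sufficient Variability.** The closest arguments are those for Theorem 1 of Hyvärinen et al. (2019) and Theorem 1 of Yao et al. (2022). Condition 3 comes from the latter. The choice of $2n+1$ conditioning values, and the use of linear independence to separate first- and second-order terms, come from the former. Cancelling the Jacobian determinant by a likelihood ratio appears already in Hyvärinen & Morioka (2016). Yi et al. (2026) organize many identifiability proofs around such ratios. For nonlinear ICA they then use the mixed-derivative system of Hyvärinen et al. (2019), with its smoothness assumptions.

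Equation (6) below is a finite-difference counterpart of that system. What it removes is all calculus on $h$. No derivatives of $h$ have to be assumed or established, the chain rule is not used, and no Jacobian pattern has to be converted into a statement about $h$. Finite differences are a classical tool for the Darmois–Skitovich theorem (Kagan et al., 1973), and (2) is the familiar fact that a parabola contains no nondegenerate parallelogram. We know of no earlier use of them for the present theorem. Kivva et al. (2022) treat non-smooth mixing under different assumptions, namely piecewise affine maps and Gaussian mixture priors.

**Noisy Emissions.** Our Fourier step is that of Khemakhem et al. (2020), also used in [NPSSM]. We apply it to the whole observed path, which avoids conditioning on an unobserved state. Definition 1 follows the transport view of Xi & Bloem-Reddy (2023) and the notion of equivalence used by Yi et al. (2026). Unknown noise can be identified under further assumptions (Hu & Schennach, 2008; Hälvä et al., 2021). Proposition 1 combines the heteroscedastic transitions of Yao et al. (2022) with an old device from errors-in-variables models, that of moving a Gaussian summand between signal and noise (Reiersøl, 1950).

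## 4 CONCLUSION AND FUTURE WORK

Component-wise identifiability follows from a four-point identity, a one-variable expansion and a count of coordinates. Under conditions 1–3, two observationally equivalent models agree up to a continuous component-wise bijection exactly when condition 4 holds. The example for Proposition 1 uses latent coordinates that have no effect on the future. It would be useful to know the weakest requirement on the dynamics that forces condition 4 when the distortion is unknown.

---

*Appendix*

## A1 IDENTIFIABILITY THEORY

### A1.1 NOTATIONS

| Symbol | Meaning |
|---|---|
| $\mathbf z_t,\ \hat{\mathbf z}_t$ | True and learned random states at time $t$ |
| $z,\ y$ | Points of the true and learned latent spaces |
| $u$ | A value of the previous true state |
| $P_u$ | Transition law, with positive density $\exp\sum_k\ell_k(z_k,u)$ |
| $Q_u$ | Image of $P_u$ under $h^{-1}$ |
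| $e_i$ | The $i$-th coordinate vector |

Two vectors are *disjoint* if no coordinate is nonzero in both.

### A1.2 PROOF OF THE IDENTIFIABILITY THEOREM

We begin with the noise-free statement, which [NPSSM] imports.

**Lemma 1.** *Assume conditions 2 and 3. If $h$ is a homeomorphism of $\mathbb R^n$ and $(\mathbf z_1,\mathbf z_2)\overset d=(h(\hat{\mathbf z}_1),h(\hat{\mathbf z}_2))$, then $h$ is component-wise.*

*Proof.* **Step 1: Four points.** The measure $Q_u$ is a version of the law of $\hat{\mathbf z}_2$ given $h(\hat{\mathbf z}_1)=u$, and $\mathbf z_1$ has a positive density. By condition 2, $Q_u$ is therefore a product measure for all $u$ in a set $U$ of full Lebesgue measure. Fix $u_0\in U$. For $u\in U$, the function

$$
F_u(y)=\sum_k\big[\ell_k(h_k(y),u)-\ell_k(h_k(y),u_0)\big]
$$

is a continuous version of $\log(dQ_u/dQ_{u_0})$.

Exchanging a fixed set of coordinates between two points $p,q$ preserves both $Q_u\otimes Q_u$ and $Q_{u_0}\otimes Q_{u_0}$. It therefore preserves their log-ratio $F_u(p)+F_u(q)$ almost surely. It does so everywhere, because $F_u$ is continuous and $Q_{u_0}$ has full support. Thus, for every point $p$ and all disjoint $y,y'$,

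$$
F_u(p+y+y')+F_u(p)=F_u(p+y)+F_u(p+y'). \tag{4}
$$

**Step 2: Small disjoint vectors have disjoint images.** Fix $p$, and translate both spaces so that $p=h(p)=0$. Put

$$
d(u)=\big(\partial_s\ell_k(0,u),\ \partial_s^2\ell_k(0,u)\big)_{k\le n}\in\mathbb R^{2n}.
$$

The vectors $d(u)-d(u_0)$, $u\in U$, span $\mathbb R^{2n}$. Otherwise some $\alpha\cdot d$ with $\alpha\ne0$ would be constant on $U$, hence everywhere by continuity, and its gradient would give a relation forbidden by condition 3. Choose $u_1,\dots,u_{2n}\in U$ that give a basis. Define curves $\gamma_k:\mathbb R\to\mathbb R^{2n}$ by

$$
\gamma_k(s)=\big(\ell_k(s,u_j)-\ell_k(s,u_0)\big)_{j\le2n}+\text{const},\qquad\gamma_k(0)=0.
$$

The vectors $\gamma_k'(0),\gamma_k''(0)$ are the columns of the matrix with rows $d(u_j)-d(u_0)$. So they also form a basis.

Any twice differentiable curve $\gamma$ with $\gamma(0)=0$ satisfies, as the scalars $a,b,c$ tend to $0$,

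$$
\begin{aligned}
\gamma(c)-\gamma(a)-\gamma(b)
&=\int_{a+b}^{c}\gamma'(s)\,ds+\int_0^b\big[\gamma'(a+s)-\gamma'(s)\big]\,ds\\
&=(c-a-b)\big(\gamma'(0)+o(1)\big)+ab\,\big(\gamma''(0)+o(1)\big).
\end{aligned}\tag{5}
$$

For the second integral, assume by symmetry that $|b|\le|a|$. Since $\gamma'(r)=\gamma'(0)+r\gamma''(0)+o(|r|)$, its integrand is $a\gamma''(0)+o(|a|)$, uniformly in $s$.

Now let $y,y'$ be disjoint, and put $a=h(y)$, $b=h(y')$ and $c=h(y+y')$. Equation (4) says that $\sum_k[\gamma_k(c_k)-\gamma_k(a_k)-\gamma_k(b_k)]=0$. By (5) and the continuity of $h$, as $y,y'\to0$,

$$
\sum_k(c_k-a_k-b_k)\big(\gamma_k'(0)+o(1)\big)+\sum_k a_kb_k\big(\gamma_k''(0)+o(1)\big)=0. \tag{6}
$$

A small perturbation of a basis is a basis, so every coefficient in (6) is exactly zero once $y,y'$ are small. Hence, for disjoint $y,y'$ in some open cube about $0$,

$$
h(y+y')=h(y)+h(y'),\qquad h(y)\text{ and }h(y')\text{ are disjoint}. \tag{7}
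$$

**Step 3: Counting.** Fix a small $\delta>0$. The $n$ vectors $h(\delta e_i)\in\mathbb R^n$ are nonzero by injectivity, and pairwise disjoint by (7). So each has exactly one nonzero coordinate $\pi(i)$, and $\pi$ is a permutation. For $y$ in the cube, $h(y_ie_i)$ is disjoint from every $h(\delta e_j)$ with $j\ne i$, so it lies on the axis $\pi(i)$. Also $h(y)=\sum_ih(y_ie_i)$ by (7). Thus $h_{\pi(i)}$ depends only on $y_i$ in the cube.

Every point has such a cube. Within it, changing $y_i$ changes exactly the coordinate $\pi(i)$ of $h$, so overlapping cubes have the same $\pi$. As $\mathbb R^n$ is connected, one $\pi$ serves everywhere. Then $h_{\pi(i)}$ is locally constant, hence constant, on each hyperplane $\{y_i=s\}$. So $h_{\pi(i)}(y)=T_i(y_i)$, and each $T_i$ is bijective because $h$ is. ∎

It remains to remove the noise and the distortion.

*Proof of Theorem 1.* Put $\mathbf z'_t=h(\hat{\mathbf z}_t)$. By condition 4, given the path $\mathbf z'$, the $\hat{\mathbf x}_t$ are independent with laws $K(\mathbf z'_t)$. So $\hat{\mathbf x}$ arises from $\mathbf z'$ through the same kernel as $\mathbf x$ does from $\mathbf z$. Apply $g_1^{-1}$ to both observed paths and take characteristic functions:

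$$
\mathbb E\,e^{\mathrm i\sum_t\omega_t\cdot g_2(\mathbf z_t)}\prod_t\varphi(\omega_t)
=\mathbb E\,e^{\mathrm i\sum_t\omega_t\cdot g_2(\mathbf z'_t)}\prod_t\varphi(\omega_t).
$$

The product is nonzero almost everywhere, so the two expectations agree everywhere by continuity. The paths $g_2(\mathbf z)$ and $g_2(\mathbf z')$ therefore have the same law. An injective Borel map between Euclidean spaces has a Borel inverse on its image, so $\mathbf z\overset d=\mathbf z'$. The common kernel now gives (3), and Lemma 1 shows that $h$ is component-wise.

For the converse, condition on the latent state at time $t$ on both sides of (3). ∎

*Proof of Corollary 1.* If the images are equal, then $h=g^{-1}\circ\hat g$ is a homeomorphism and $\hat K=K\circ h$. So Theorem 1 applies.

Suppose instead that both images are closed. Write $G,\hat G$ for $g,\hat g$ in case (a), and for $g_2,\hat g_2$ in case (b). Then $G(\mathbf z_1)\overset d=\hat G(\hat{\mathbf z}_1)$. This is immediate in (a), and follows in (b) by cancelling $\varphi$ as above. The support of this law is $G(\mathbb R^n)$, so $G(\mathbb R^n)\subseteq\hat G(\mathbb R^n)$. Thus $\hat G^{-1}\circ G$ is a continuous injection $\mathbb R^n\to\mathbb R^n$ with closed image. By Brouwer's invariance of domain, every continuous injection $\mathbb R^n\to\mathbb R^n$ has open image. The map is therefore onto, and the two images are equal. ∎

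**Longer lags.** For maximum lag $L$ and $N\ge2L$, let $u\in\mathbb R^{nL}$ be the block of the previous $L$ states, and run Lemma 1 at time $2L$. This block has a positive density, and the dimension of $u$ is never used. The proof is otherwise unchanged.

## A2 COUNTEREXAMPLES

### A2.1 PROOF OF PROPOSITION 1

**Construction.** Take $n=m=3$, $\mu=(1,1,0)^{\mathsf T}$, and the block-diagonal matrices

$$
C=1\oplus\begin{pmatrix}4&2\\2&4\end{pmatrix},\qquad
\hat C=1\oplus\begin{pmatrix}4&2\\2&7\end{pmatrix},
$$

$$
R=1\oplus\tfrac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad
\hat R=1\oplus\tfrac1{\sqrt5}\begin{pmatrix}2&1\\-1&2\end{pmatrix}.
$$

The matrices $R,\hat R$ are orthogonal, with $R^{\mathsf T}CR=\operatorname{diag}(1,2,6)$ and $\hat R^{\mathsf T}\hat C\hat R=\operatorname{diag}(1,3,8)$.

Let $\mathbf w_0\sim\mathcal N(0,I)$. Given the past, let $\mathbf w_t\sim\mathcal N(v\mu,\,C+v^2I)$, where $v$ is the first coordinate of $\mathbf w_{t-1}$. Put $\hat{\mathbf w}_t=\mathbf w_t+\sqrt3\,\xi_te_3$, where the $\xi_t$ are i.i.d. standard normal and independent of $\mathbf w$. This leaves the first coordinate unchanged, so $\hat{\mathbf w}$ is Markov with transitions $\mathcal N(v\mu,\,\hat C+v^2I)$.

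The latent processes are $\mathbf z_t=R^{\mathsf T}\mathbf w_t$ and $\hat{\mathbf z}_t=\hat R^{\mathsf T}\hat{\mathbf w}_t$. Each has the form

$$
z_{kt}=\theta_kv+\sqrt{\lambda_k+v^2}\;\epsilon_{kt},\qquad v=z_{1,t-1},
$$

with independent standard normal noises. The true parameters are $\theta=(1,\frac1{\sqrt2},\frac1{\sqrt2})$ and $\lambda=(1,2,6)$. The learned ones are $\hat\theta=(1,\frac2{\sqrt5},\frac1{\sqrt5})$ and $\hat\lambda=(1,3,8)$.

With $D=\operatorname{diag}(1,1,2)$ and standard Gaussian measurement noise, take

$$
g_1=D,\quad g_2=D^{-1}R,\qquad\hat g_1=I,\quad\hat g_2=\hat R.
$$

Both observed processes are $\mathbf w_t$ plus independent i.i.d. $\mathcal N(0,\operatorname{diag}(1,1,4))$ noise. So their laws agree.

**The assumptions hold.** Conditions 1 and 2 are clear. In either model, a linear relation in condition 3, with coefficients $\alpha_k,\beta_k$, would make

$$
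\sum_k\frac{\alpha_k(\theta_kv-z_k)-\beta_k}{\lambda_k+v^2}
$$

constant in $v$. The $\lambda_k$ are distinct, so the $k$-th numerator must vanish at both points $v=\pm\mathrm i\sqrt{\lambda_k}$. It has degree at most one and $\theta_k\neq0$, so $\alpha_k=\beta_k=0$.

**The conclusion fails.** First,

$$
g^{-1}\circ\hat g=R^{\mathsf T}\hat R=1\oplus\tfrac1{\sqrt{10}}\begin{pmatrix}3&-1\\1&3\end{pmatrix}
$$

is not component-wise.

Second, let $v$ be the first coordinate of $\mathbf w_0$, and write $\mathcal I$ for mutual information. Then $\mathcal I(\mathbf z_0;\mathbf z_1)=\mathcal I(v;\mathbf w_1)$ and $\mathcal I(\hat{\mathbf z}_0;\hat{\mathbf z}_1)=\mathcal I(v;\hat{\mathbf w}_1)$. The first quantity is finite, because $\mathbf w_1$ has finite variance and is conditionally Gaussian with covariance at least $I$. The chain rule for information gives

$$
\mathcal I(v;\mathbf w_1)=\mathcal I(v;\hat{\mathbf w}_1)+\mathcal I(v;\mathbf w_1\mid\hat{\mathbf w}_1).
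$$

Given $(v,\hat{\mathbf w}_1)$, the third coordinate of $\mathbf w_1$ is Gaussian with precision

$$
\frac13+\frac1{2(2+v^2)}+\frac1{2(6+v^2)}.
$$

This is not almost surely a function of $\hat{\mathbf w}_1$, because $(v,\hat{\mathbf w}_1)$ has a positive density on $\mathbb R^4$. So the conditional information is positive, and $\mathcal I(\mathbf z_0;\mathbf z_1)>\mathcal I(\hat{\mathbf z}_0;\hat{\mathbf z}_1)$. Borel bijections preserve mutual information, so none relates the two latent processes. ∎

### A2.2 PROOF OF PROPOSITION 2

Take $n=m=2$. Let $\rho$ be a smooth, positive, integrable function that is constant on $[0,4\pi]$. Give both models the initial law $P_0$ and the conditionally independent transitions

$$
p(z_{kt}=s\mid\mathbf z_{t-1}=u)\ \propto\ \rho(s)\,e^{\cos(s-u_k)}.
$$

Quantile functions put these in the form (1). The functions in condition 3 are $\cos(z_k-u_k)\,e_k$ and $-\sin(z_k-u_k)\,e_k$, which are linearly independent.

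Let $H$ exchange the squares $[0,2\pi)\times[0,2\pi)$ and $[2\pi,4\pi)\times[0,2\pi)$ by translation, and fix all other points. It is a bijection and is differentiable almost everywhere. It preserves every $P_u$, and $P_{H(u)}=P_u$, so it preserves the law of the latent path.

Take $g_1=\hat g_1=g_2=\mathrm{id}$, $\hat g_2=H$, and standard Gaussian measurement noise. The observed laws then agree. If (3) holds for some $h$, comparing the conditional means of the observations gives $h=H$ almost everywhere. On the strip $0\le y_1<2\pi$, however,

$$
H_1(y)=y_1+2\pi\,\mathbf 1\{0\le y_2<2\pi\},
$$

which is not almost everywhere a function of a single coordinate. So $h$ is not component-wise. ∎
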